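\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{problem}{Problem}
\newtheorem*{remark}{Remark}

\title{Fault Tolerant Satisfiability by Clause Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\delta(1,s)$-model of a Boolean formula is a satisfying assignment
that can recover from the flip of any one bit by flipping at most $s$
others. \citet{roy} classified the complexity of finding such models
in Schaefer's tractable classes. In particular, deciding whether one
exists is NP-complete for Horn formulas for each fixed $s\ge1$, while
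for 2-SAT formulas it is in P for $s=1$ and NP-complete for each fixed
$s\ge2$. We give a short proof of this classification. The hardness
results for Horn, dual-Horn and 2-SAT formulas all come from one
reduction: cut each clause into $s+1$ pieces and let a new variable
imply every piece. The Horn formulas obtained have at most three
literals per clause when $s=1$ and two when $s\ge2$, which is best
possible unless $\mathrm{P}=\mathrm{NP}$. A variant of the reduction
shows that the Horn problem stays NP-complete for any fixed positive
numbers of simultaneous faults and repairs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A schedule or an allocation is more useful if a local failure can be
met by a local correction. \citet*{gpr} made this precise for
satisfiability. A satisfying assignment is a \emph{$\delta(r,s)$-model}
(in their terms, a supermodel) if, whenever up to $r$ of its bits are
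flipped, flipping up to $s$ further bits satisfies the formula again.
They proved that deciding whether a general formula has such a model
is NP-complete. Related computational questions were studied by
\citet{rw}. The notion was carried over to constraint satisfaction by
\citet*{hhw}, and it has also been examined on random instances
\citep{zx}.

\citet{roy} asked what happens in the six classes for which ordinary
satisfiability is tractable in the dichotomy theorem of
\citet{schaefer}. His answer is the following classification.

\begin{theorem}[\citealp{roy}]\label{thm:main}
Fix integers $r,s\ge1$.
\begin{itemize}
\item[(a)] $\delta(1,s)$-2-SAT is in P if $s=1$ and is NP-complete if
  $s\ge2$.
\item[(b)] $\delta(1,s)$-Horn-SAT and $\delta(1,s)$-dual-Horn-SAT are
  NP-complete.
\item[(c)] $\delta(r,s)$-0-valid-SAT and $\delta(r,s)$-1-valid-SAT are
  NP-complete.
\item[(d)] $\delta(r,s)$-Affine-SAT is in P.
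\end{itemize}
\end{theorem}

The work lies in (a) and (b), and we know of no later simplification
of either. Roy's reduction for (b) introduces a complementary copy of
each variable, a gadget that keeps the two opposite, three implication
chains per clause and one global chain. Its verification distinguishes
seven kinds of break. The hardness in (a) has a separate reduction.

We replace both reductions by Lemma~\ref{lem:split}, which adds one
variable per clause. Its closest predecessor is Roy's own 2-SAT gadget
\citep[Section~4.1.3]{roy}. There a new variable implies each literal
of a clause of length $s+1$, and each literal starts a chain of further
implications. We keep the new variable and the count of repairs that
goes with it. Our contribution rests on three observations:
\begin{itemize}
\item[-] the chains can be deleted;
\item[-] what remains is a Horn formula, so (b) needs no reduction of
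  its own when $s\ge2$;
\item[-] the new variable may imply subclauses in place of literals,
  which settles $s=1$.
\end{itemize}
This also lowers the clause length in (b) from four to three for
$s=1$, and to two for $s\ge2$. A small change extends (b) to every
fixed $r\ge1$ (Theorem~\ref{thm:many}).

For the algorithm in (a), Roy gives one proof through conditions on
short paths in the implication graph, and another, suggested by a
referee, through strong 3-consistency. We instead read off the smallest
repair of each break, using the propagation argument of \citet*{eis}.
Parts (c) and (d) already had short proofs. We include these for
completeness and claim no novelty for them.

\begin{remark}
Roy also studies iterated notions of repair ($\delta^k$- and
$\delta^*$-models). Those results are separate from
Theorem~\ref{thm:main} and are not treated here.
\end{remark}

\noindent\emph{Organization of the paper:} Section~\ref{sec:def} fixes
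terminology. Section~\ref{sec:split} proves the splitting lemma.
Section~\ref{sec:classes} takes the four parts of
Theorem~\ref{thm:main} in order and ends with two supplements.
Section~\ref{sec:future} lists some remaining questions.

\section{Definitions and Notations}\label{sec:def}

A \emph{literal} is a variable or a negated variable. A \emph{clause}
is a disjunction of literals on distinct variables, and a \emph{CNF
formula} is a conjunction of clauses. A \emph{model} is a satisfying
assignment. A clause is \emph{Horn} if at most one of its literals is
positive, and \emph{dual-Horn} if at most one is negative. A formula is
Horn or dual-Horn if all its clauses are. In a \emph{2-SAT} formula no
clause has more than two literals. A CNF formula is \emph{$0$-valid}
(\emph{$1$-valid}) if the all-$0$ (all-$1$) assignment is a model. An
\emph{affine} formula is a system of linear equations over
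$\mathrm{GF}(2)$.

\begin{definition}
A model $X$ of $\phi$ is a \emph{$\delta(r,s)$-model} if for every set
$B$ of at most $r$ variables (a \emph{break}) there is a set $S$ of at
most $s$ variables, disjoint from $B$ (a \emph{repair}), such that
flipping $B\cup S$ in $X$ gives a model of $\phi$. A
\emph{$\delta$-model} is a $\delta(1,1)$-model.
\end{definition}

For each class $\mathcal C$ of formulas and fixed $r,s\ge1$ we have a
decision problem.

\begin{problem}[$\delta(r,s)$-$\mathcal C$-SAT]\mbox{}\\
\textbf{Instance:} A formula $\phi$ in $\mathcal C$.\\
\textbf{Question:} Is some assignment a $\delta(r,s)$-model of $\phi$?
\end{problem}

All these problems are in NP, since a candidate assignment to $n$
variables can be checked with $O(n^{r+s})$ evaluations of $\phi$.
Negating every literal of a formula complements its models and hence
its $\delta(r,s)$-models. So the dual-Horn and $1$-valid problems are
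equivalent to the Horn and $0$-valid ones. We refer to this as
\emph{duality}.

We use two standard facts. First, a model of a 2-SAT formula can be
found, or shown not to exist, in polynomial time \citep*{apt}. Second,
for each $k\ge3$, satisfiability is NP-complete for formulas with
exactly $k$ literals per clause, a problem we call $k$-SAT. See
\citet{gj} for $k=3$. To pass from $k$ to $k+1$, replace each clause
$C$ by $(C\vee y)\wedge(C\vee\neg y)$ with $y$ new.

\medskip
\noindent\textbf{Assumptions:} We allow a variable to occur with only
one sign. Roy states a convention that both signs occur, but his hard
2-SAT and Horn instances do not follow it. Section~\ref{sec:supp} shows
that all the hardness results survive this convention except the one
for $\delta(1,2)$-2-SAT, which has to be read without it unless
$\mathrm{P}=\mathrm{NP}$.

\section{Complexity of Finding $\delta$-models: Splitting Clauses}
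\label{sec:split}

Let $T=C_1\wedge\dots\wedge C_m$ be a CNF formula in which the literals
of each clause have been partitioned into $s+1$ nonempty \emph{pieces}:
\[
  C_i=C_{i,0}\vee C_{i,1}\vee\dots\vee C_{i,s}.
\]
Different pieces of one clause share no variable. With new variables
$z_1,\dots,z_m$, define
\begin{equation}\label{eq:split}
  T'=\bigwedge_{i=1}^{m}\ \bigwedge_{j=0}^{s}\ (\neg z_i\vee C_{i,j}).
\end{equation}

\begin{lemma}\label{lem:split}
$T$ is satisfiable iff $T'$ has a $\delta(1,s)$-model.
\end{lemma}

\begin{proof}
($\Rightarrow$) Take a model of $T$ and set every $z_i$ to $0$. This
satisfies $T'$, and a break to a variable of $T$ needs no repair. After
a break to $z_i$, flip one variable in each false piece of $C_i$. As
$C_i$ was true, this takes at most $s$ flips. All pieces of $C_i$ are
now true, and every other $z_k$ is still $0$, so $T'$ is satisfied.

($\Leftarrow$) Suppose a $\delta(1,s)$-model of $T'$ falsifies some
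$C_i$. Then all $s+1$ pieces of $C_i$ are false, so $z_i=0$. A break to
$z_i$ forces a flip in each piece, hence $s+1$ repairs, a
contradiction. So the assignment satisfies $T$.
\end{proof}

\section{Finding $\delta$-models in Schaefer's Classes}
\label{sec:classes}

\subsection{Finding $\delta$-models for 2-SAT}\label{sec:two}

\subsubsection{One repair}

A formula with a clause of fewer than two literals has no
$\delta(1,s)$-model, so let every clause of $\phi$ have exactly two.
The \emph{implication graph} of $\phi$ \citep{apt} has the literals as
vertices, and edges $\neg a\to b$ and $\neg b\to a$ for each clause
$a\vee b$. Let $R(l)$ be the set of literals other than $l$ that are
reachable from $l$. A model that makes $l$ true makes all of $R(l)$
true.

\begin{lemma}\label{lem:reach}
Suppose that $\neg l\notin R(l)$ for every literal $l$. Then a model
$X$ of $\phi$ is a $\delta(1,s)$-model iff every $R(l)$ contains at
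most $s$ literals that are false in $X$.
\end{lemma}

\begin{proof}
If $l$ is true in $X$, then $R(l)$ has no false literal. So let $l$ be
false, and consider the break that makes it true. The set
$U=\{l\}\cup R(l)$ contains no pair $a,\neg a$: a path from $l$ to
$\neg a$ gives a path from $a$ to $\neg l$, so such a pair would put
$\neg l$ in $R(l)$.

Every repair must flip all the false literals of $R(l)$. These flips
also suffice. They leave all of $U$ true, and if a clause
$\neg a\vee b$ loses its true literal $\neg a$, then $a\in U$ and hence
$b\in U$. Thus the size of the smallest repair is the number of false
literals in $R(l)$.
\end{proof}

\begin{theorem}\label{thm:twoP}
A $\delta$-model of a 2-SAT formula can be found, or shown not to
exist, in polynomial time.
\end{theorem}

\begin{proof}
If $\neg l\in R(l)$ for some $l$, then $l$ is false in every model, so
there is no $\delta$-model. Otherwise, by Lemma~\ref{lem:reach}, the
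$\delta$-models of $\phi$ are exactly the models of
\[
  \phi\ \wedge\ \bigwedge_{l}\
  \bigwedge_{\substack{a,b\in R(l)\\ a\ne b}}(a\vee b).
\]
This 2-SAT formula can be built and solved in polynomial time.
\end{proof}

\subsubsection{Two or more repairs}

\begin{theorem}\label{thm:twoNP}
For each $s\ge2$, $\delta(1,s)$-2-SAT is NP-complete, even for 2-SAT
formulas that are also Horn.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:split} to an instance of $(s+1)$-SAT, taking
single literals as pieces. Each clause of \eqref{eq:split} consists of
$\neg z_i$ and one more literal, so it is binary and Horn.
\end{proof}

\subsection{Finding $\delta$-models for Horn-SAT and dual-Horn-SAT}

\begin{theorem}\label{thm:horn}
For each $s\ge1$, $\delta(1,s)$-Horn-SAT and
$\delta(1,s)$-dual-Horn-SAT are NP-complete. This holds with at most
three literals per clause if $s=1$, and with two if $s\ge2$.
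\end{theorem}

\begin{proof}
By duality and Theorem~\ref{thm:twoNP}, only the Horn case with $s=1$
remains. Given an instance of 3-SAT, replace each clause
$a\vee b\vee c$ by
\[
  \bigl([a\vee\neg t]\vee[b]\bigr)\ \wedge\ \bigl([t]\vee[c]\bigr),
\]
with a new variable $t$ for each clause. Some value of $t$ satisfies
both clauses iff $a\vee b\vee c$ is true, so satisfiability is
unchanged. The brackets cut each clause into two pieces. Whatever the
signs of $a,b,c$, each piece has at most two literals, at most one of
them positive. Hence \eqref{eq:split} is a Horn formula with at most
three literals per clause, and Lemma~\ref{lem:split} completes the
reduction.
\end{proof}

\begin{remark}
Neither clause length can be lowered unless $\mathrm{P}=\mathrm{NP}$.
Length one is trivial, and length two with $s=1$ is covered by
Theorem~\ref{thm:twoP}.
\end{remark}

\subsection{Finding $\delta$-models for $0$-valid and $1$-valid formulas}

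The next argument is that of \citet{gpr}, as adapted by \citet{roy}.

\begin{theorem}\label{thm:valid}
For all fixed $r,s\ge1$, $\delta(r,s)$-0-valid-SAT and
$\delta(r,s)$-1-valid-SAT are NP-complete.
\end{theorem}

\begin{proof}
Add $\neg y$ to every clause of a CNF formula $T$, where $y$ is one new
variable. The result is $0$-valid. A model of $T$ together with $y=1$
is a $\delta(r,s)$-model: a break containing $y$ needs no repair, and
flipping $y$ repairs any other. Conversely, a $\delta(r,s)$-model
either has $y=1$ or yields a model with $y=1$ after a break to $y$.
Such a model satisfies $T$. Duality gives the $1$-valid case.
\end{proof}

\subsection{Finding $\delta$-models for Affine-SAT}

Here we restate Roy's parity argument in terms of matrices.

\begin{theorem}\label{thm:affine}
For all fixed $r,s\ge1$, $\delta(r,s)$-Affine-SAT is in P.
\end{theorem}

\begin{proof}
Flipping a set of variables in a solution of $Ax=b$ gives a solution
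iff the corresponding columns of $A$ sum to zero. This condition does
not depend on the solution, so either all solutions are
$\delta(r,s)$-models or none is. Find a solution by Gaussian
elimination, rejecting if there is none, and test it as in
Section~\ref{sec:def}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Two supplements}\label{sec:supp}

\subsubsection{Several simultaneous breaks}

\begin{theorem}\label{thm:many}
For all fixed $r,s\ge1$, $\delta(r,s)$-Horn-SAT and
$\delta(r,s)$-dual-Horn-SAT are NP-complete.
\end{theorem}

\begin{proof}
The proofs of Theorems~\ref{thm:twoNP} and~\ref{thm:horn} show that
satisfiability is NP-hard for formulas $T$ whose clauses come cut into
$s+1$ Horn pieces. List every clause of such a $T$ exactly $r+1$ times,
and call the list $C_1,\dots,C_m$. Give each $C_i$ its own set $Z_i$ of
$r$ new variables, and let $Z=\bigcup_i Z_i$. In \eqref{eq:split},
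replace $\neg z_i$ by $\bigvee_{z\in Z_i}\neg z$. Then add the clause
$\bigvee_{z\in W}\neg z$ for each $W\subseteq Z$ of size $r+1$, so that
a model has at most $r$ true variables in $Z$. The resulting formula is
Horn and has polynomial size.

Extend a model of $T$ by setting $Z$ to $0$. A break of size at most
$r$ needs no repair unless it equals some $Z_i$. In that case one flip
in each false piece of $C_i$ repairs it, with at most $s$ flips.

Conversely, in a $\delta(r,s)$-model each clause of $T$ has a copy
$C_i$ with all of $Z_i$ false. A repair of the break $Z_i$ avoids
$Z_i$, so it must leave all $s+1$ pieces of $C_i$ true. It has at most
$s$ flips, so some piece was true already. Hence $T$ is satisfied.
Duality gives the dual-Horn case.
\end{proof}

\subsubsection{Requiring both signs of every variable}

The Horn and $0$-valid hardness results, and so their duals, persist
if every variable must occur with both signs. Add two disjoint clauses
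$N_1,N_2$, each made of $r+1$ negated new variables. This does not
change the answer: if the new variables are $0$, no break falsifies
$N_1$ or $N_2$. Now add $N_h\vee l$ for $h=1,2$ and every literal $l$
whose variable is not in $N_h$. These clauses leave the models
unchanged and supply both signs of every variable. All added clauses
are Horn and $0$-valid.

For 2-SAT with $s\ge3$, start from an $s$-SAT instance, and repeatedly
delete the clauses containing a variable that occurs with one sign
only. Let $z_i$ imply each literal of $C_i$, and add
$z_i\leftrightarrow z_i'$ with $z_i'$ new. A break to $z_i$ or $z_i'$
spends one repair on the other, so the proof of Lemma~\ref{lem:split}
applies with $s$ pieces and $s-1$ remaining repairs.

For 2-SAT with $s=2$, the requirement puts the problem in P. As before,
reject if $\neg l\in R(l)$ for some $l$. By Lemma~\ref{lem:reach}, we
then seek a model with at most three false literals in each set
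$\{l\}\cup R(l)$. Every literal now has an incoming edge and is thus
reachable from a cycle, so it suffices to check the literals $l$ that
lie on cycles. For each of these choose $l'\ne l$ on a cycle through
$l$. Since $l$ and $l'$ agree in every model, the condition says that
$R(l)\setminus\{l'\}$ has at most one false literal. This is a 2-SAT
condition, as in Theorem~\ref{thm:twoP}.

\section{Future Work}\label{sec:future}

The clauses in the proof of Theorem~\ref{thm:many} have $r+1$ literals
when $s\ge2$. No shorter clause can occur in a formula with a
$\delta(r,s)$-model in which all its literals are true, since a single
break would falsify it beyond repair. When $s=1$ our clauses have up to
$r+2$ literals. For $r\ge2$ we have not determined the least clause
length at which the Horn problem becomes hard. Our arguments also leave
aside the exact complexity when $r$ and $s$ are part of the input, and
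the case of Horn formulas in which each repaired model must itself be
fault tolerant.

\end{document}
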